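\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{What Dynamic Pruning Computes and Why Regularization Should Be Incremental:\\ An Exact Theory for Federated Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) methods such as FedDIP train extremely sparse models by combining dynamic pruning with error feedback and a regularization parameter that grows during training. Existing analyses treat pruning as an error. Their bounds do not vanish, and they explain neither what is computed nor why the regularization should grow. We answer both questions for least squares, with arbitrary mask constraints, heterogeneous clients, client sampling and local steps. We show that dynamic pruning is implicitly a Frank--Wolfe method. Its objective is the loss plus a penalty equal to the least variance with which a model can be written as an average of sparse models. Under ordinary weight decay this objective is convex, and a mask that stops changing is \textit{globally} optimal. Our main theorem concerns a slowly increasing decay of the pruned weights. From any initialization, and at exactly the target sparsity, it yields a model whose distortion is within the condition number $\kappa$ of the best possible. No schedule has a better factor. On a single instance, every constant decay retains almost none of the gain of the dense model, while the incremental schedule retains almost all of it. We also show that the theory fails for general smooth strongly convex losses.
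\end{abstract}

\section{Introduction}
Federated Learning (FL) \cite{fedavg} trains one model on data that remain with many clients. The model crosses the network in every round and must run on every client, so there is a strong incentive to keep it sparse throughout training.

A widely used way to do so is dynamic pruning with feedback (DPF) \cite{dpf}. It stores dense weights, evaluates the gradient at their magnitude-pruned version, and applies that gradient to the dense weights. A weight that was pruned too early can then return. Long et al.\ \cite{feddip} brought this rule to FL in FedDIP and combined it with a penalty that increases in steps, following \cite{greg}. They report that the combination nearly preserves accuracy at $80$--$90\%$ sparsity.

The available theory does not account for this. The bounds in \cite{dpf,feddip} contain the distance between the dense and the pruned weights, which need not vanish even when the method finds the best sparse model. These bounds make no comparison with that model, and the regularization schedule plays no role in them. We therefore ask: \textit{Which model does dynamic pruning compute, and does increasing the regularization provably bring it close to the best sparse model?}

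We answer this for least squares, where finding the best sparse model is already NP-hard \cite{natarajan}. Our starting point is that mask oscillations are part of the computation. The method represents a model that need not be sparse as a time average of sparse ones, and the decay of the pruned weights sets the price of the variance of that representation. At a low price the problem is convex, but the individual sparse models may be useless. At a high price the sparse models are as good as their average, but the problem has poor stationary points. Raising the price slowly carries the guarantee of the first regime into the second.

Section~\ref{sec:rw} discusses earlier work and our contribution. Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:frame} gives the algorithm. Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:compare} compares schedules, and Section~\ref{sec:concl} concludes.

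\section{Related Work \& Contribution}
\label{sec:rw}
\subsection{Pruning with Feedback \& Sparse Optimization}
Variants of the DPF rule, also called straight-through pruning, appear in Top-KAST \cite{topkast}, in Sparse-ProxSkip \cite{proxskip}, and in SR-STE \cite{srste}, which adds a decay on the pruned weights. The rule is known to be a form of dual averaging \cite{spartan}. Dockhorn et al.\ \cite{dockhorn} derive its analogue for quantization as a conditional gradient method on a dual problem. Mohamed et al.\ \cite{sea} prove that straight-through iterations recover a planted support under restricted isometry conditions. We know of no earlier result that identifies the limit of the pruning rule for arbitrary data, or that proves a benefit of increasing its regularization.

Without feedback the rule is iterative hard thresholding. It matches the best $s$-sparse model if it may keep $O(\kappa^2s)$ weights \cite{jtk}. Other thresholding operators \cite{liubarber} and adaptive regularization \cite{as22} reduce this to $O(\kappa s)$. Our guarantees allow no extra weights. In that setting, greedy selection \cite{daskempe,elenberg} guarantees a fraction of order $1/\kappa$ of the optimal gain, when its bounds are expressed through $\kappa$ alone.

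The objects that emerge from our analysis are known elsewhere. Our penalty is the quadratic envelope of the sparsity constraint \cite{carlsson}, built from the $k$-support norm \cite{ksupport} or the latent group norm \cite{latent}. In the convex regime our objective is the relaxation of Pilanci et al.\ \cite{pilanci}, whose duality underlies the solver of \cite{dualiht}. Zimmer et al.\ \cite{zimmer} run Frank--Wolfe explicitly over $k$-support balls to obtain prunable networks. Deforming a convex problem into a nonconvex one is graduated nonconvexity \cite{gnc}.

Our proofs borrow the duality between subgradient and Frank--Wolfe methods \cite{bach,herding}, the nonconvex Frank--Wolfe gap \cite{lj}, the fact that affine gradients commute with averaging (used for variance reduction in \cite{igt}), and the finiteness of semi-algebraic critical values, as in \cite{davis}.

\subsection{Contribution}
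For federated least squares we prove the following.
\begin{itemize}
\item Dynamic pruning approaches the stationary points of an explicit objective, with no error floor (Theorem~\ref{th:obj}).
\item Under weight decay the limit does not depend on the initialization. The method either finds a globally optimal sparse model or changes its mask forever (Theorem~\ref{th:convex}).
\item Without decay, the average of the sparse models minimizes the \textit{dense} loss. We determine its implicit bias and the exact mean squared error of the sparse models (Theorem~\ref{th:zero}).
\item Incremental regularization has approximation factor $\kappa$ at the exact target sparsity (Theorem~\ref{th:main}). It can beat every constant regularization by an arbitrarily large factor (Theorem~\ref{th:sep}), and no schedule improves on $\kappa$ (Theorem~\ref{th:tight}).
\end{itemize}

\begin{table}[htbp]
\centering
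\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline\hline
$N,K$ & clients in total and per round\\
$T,E,R$ & rounds, local steps, rounds per mask\\
$w_t,x_t$ & dense weights and broadcast sparse model\\
$u_t,v_t$ & running mean and variance of the $x_t$\\
$\nu,\lambda_t$ & decay of kept and of pruned weights\\
$\eta_t,\alpha_t$ & step size, and $\alpha_t=\eta_t\lambda_t$\\
$\cM,\cC$ & allowed masks and allowed sparse models\\
\hline
\end{tabular}
\caption{Table of Notations}
\end{table}

\section{Preliminaries}
\label{sec:prelim}
\subsection{Federated Learning}
Client $n\in[N]$ holds a finite data set $\mathcal D_n\subset\mathbb R^d\times\mathbb R$ and has loss
\[
f_n(x)=\frac1{2|\mathcal D_n|}\sum_{(a,y)\in\mathcal D_n}(\ip ax-y)^2+\frac\nu2\|x\|^2,
\]
where $\nu\ge0$. The global loss is $\sum_n\rho_nf_n$, with $\rho_n>0$ and $\sum_n\rho_n=1$. After subtracting a constant it equals
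\[
f(x)=\tfrac12x^\top Ax-b^\top x .
\]
We write $f^*=\min f$ and assume $b\ne0$, so that $f^*<f(0)=0$. The data sets of different clients need not be related in any way.

\subsection{Model Pruning}
Let $\cM$ be any family of subsets of $[d]$ that covers $[d]$. Examples are all sets of size $k$ (top-$k$ pruning), layerwise budgets, and N:M or block patterns. The vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere. The set of allowed models is $\cC=\{w_S:w\in\mathbb R^d,\,S\in\cM\}$. Magnitude pruning picks $S\in\cM$ that maximizes $\|w_S\|$. Its possible outputs form the set $\Pi(w)$ of points of $\cC$ nearest to $w$. Ties may be broken by any rule that depends on the past.

Let $\|\cdot\|_\cM$ be the norm whose unit ball is the convex hull of the Euclidean unit vectors in $\cC$. For top-$k$ pruning it is the $k$-support norm. It agrees with $\|\cdot\|$ on $\cC$, and its dual norm is $\max_{S\in\cM}\|w_S\|$. Hence
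\[
\Omega(u)=\tfrac12\|u\|_\cM^2,\qquad \Phi(w)=\tfrac12\max_{S\in\cM}\|w_S\|^2
\]
are conjugate convex functions, and
\[
\Gamma(u,w)=\Omega(u)+\Phi(w)-\ip uw\ge0 .
\]
Equality holds iff $w\in\partial\Omega(u)$, or equivalently iff $u\in\partial\Phi(w)=\operatorname{conv}\Pi(w)$. For $x\in\cC$,
\begin{equation}\label{eq:near}
2\Gamma(x,w)=\|x-w\|^2-\operatorname{dist}(w,\cC)^2 .
\end{equation}

\section{The Dynamic Pruning Framework}
\label{sec:frame}
Algorithm~\ref{alg} has the round structure of FedDIP. The downlink is sparse, the clients are stateless and train under a frozen mask, and the uplink is dense.

\begin{algorithm}
\caption{Federated dynamic pruning with decay}
\label{alg}
\begin{algorithmic}[1]
\Require $w_0$, $\cM$, $K$, $E$, $R$, steps $\eta_t$, decays $\lambda_t$
\For{$t=0,1,\ldots$}
\If{$t \bmod R=0$}
\State Choose $S\in\cM$ maximizing $\|(w_t)_S\|$
\EndIf
\State Draw $K$ clients independently with probabilities $\rho_n$
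\State Send them $S$ and $x_t=(w_t)_S$
\For{each drawn client $n$, starting from $y=x_t$}
\State Repeat $E$ times: $y\gets y-\frac{\eta_t}{E}\tilde\nabla f_n(y_S)$
\EndFor
\State Let $\bar y$ be the mean of the returned vectors $y$
\State $w_{t+1}\gets\bar y+(1-\eta_t\lambda_t)(w_t-x_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Here $\tilde\nabla f_n$ is the gradient on a fresh, uniformly drawn minibatch of fixed size. If $g_t$ is the mean of the $KE$ stochastic gradients of round $t$, then
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\eta_t\big(g_t+\lambda_t(w_t-x_t)\big).
\end{equation}

\begin{remark}
\textbf{Relation to existing methods:} The choice $\lambda=0$ gives DPF, $\lambda=\nu$ gives DPF with ordinary weight decay, and a constant $\lambda>\nu$ gives SR-STE. The choice $\eta\lambda=1$ discards the pruned weights after every round, as the FedDIP server does. Our incremental method differs from FedDIP in two respects. The server retains part of the pruned residual, and the growing penalty is quadratic and acts on the pruned weights, as in \cite{greg}. Since $w_0$ is arbitrary, a warm-up with gradually increasing sparsity may precede it.
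\end{remark}

\section{Theoretical \& Convergence Analysis}
\label{sec:theory}
All proofs are in the Appendix.

\begin{definition}
The \textit{pruning variance} of $u\in\mathbb R^d$ is
\[
V(u)=\min\{\E\|X-u\|^2:\ X\in\cC\text{ a.s.},\ \E X=u\},
\]
and the \textit{implicit objective} is $F_\lambda=f+\frac\lambda2V$.
\end{definition}

Every admissible $X$ has $\E\|X\|\ge\|u\|_\cM$. By the definition of the unit ball, some admissible $X$ has $\|X\|=\|u\|_\cM$ surely. Thus $V(u)=\|u\|_\cM^2-\|u\|^2$, and
\begin{equation}\label{eq:F}
F_\lambda(u)=\tfrac12u^\top(A-\lambda I)u-b^\top u+\lambda\Omega(u).
\end{equation}
Note that $F_\lambda=f$ on $\cC$. For $\lambda>0$ put $W_\lambda(u)=u-\nabla f(u)/\lambda$. We call $u$ \textit{stationary} if $0\in\partial F_\lambda(u)$, that is, if $\Gamma(u,W_\lambda(u))=0$.

\begin{definition}
Let $\alpha_t=\eta_t\lambda_t\le1$, $u_0=0$, $v_0=0$, and
\begin{align*}
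u_{t+1}&=(1-\alpha_t)u_t+\alpha_tx_t,\\
v_{t+1}&=(1-\alpha_t)\big(v_t+\alpha_t\|x_t-u_t\|^2\big).
\end{align*}
The \textit{gap} in round $t$ is
\[
G_t=\Gamma\big(u_t,W_{\lambda_t}(u_t)\big)+\tfrac12\big(v_t-V(u_t)\big).
\]
\end{definition}

The algorithm never computes these quantities. The pair $(u_t,v_t)$ is the mean and variance of the distribution $\pi_t$ on $\cC$ given by $\pi_0=\delta_0$ and $\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\delta_{x_t}$. Both terms of $G_t$ are therefore nonnegative.

\begin{assumption}\label{as}
$\mu I\preceq A\preceq LI$ with $\mu>0$. We put $\kappa=L/\mu$.
\end{assumption}

If $\nu>0$, this holds for all data with $\mu=\nu$, including overparameterized problems. Unless stated otherwise, $w_0$, $\cM$, $K$, $E$ and $R$ are arbitrary.

\begin{theorem}[Implicit objective]\label{th:obj}
Let Assumption~\ref{as} hold and let $\lambda_t=\lambda>0$.
\begin{enumerate}
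\item[(a)] Let $\eta_t=\eta_0(t+1)^{-3/4}$ with $0<\eta_0\le1/\lambda$. Almost surely the iterates are bounded, $G_t\to0$, and $w_t-W_\lambda(u_t)\to0$. In particular, every limit point of $(u_t)$ is stationary for $F_\lambda$, and $v_t-V(u_t)\to0$.
\item[(b)] If $\eta_t=T^{-2/3}$, then $\frac1T\sum_{t<T}\E G_t=O(T^{-1/3})$.
\end{enumerate}
\end{theorem}

The mechanism is easiest to see with exact gradients and $E=R=1$. Then \eqref{eq:update} reads $w_{t+1}=(1-\alpha_t)w_t+\alpha_tW_\lambda(x_t)$. Since $W_\lambda$ is affine, $w_t=W_\lambda(u_t)$ up to a decaying initial error. Pruning $w_t$ is then the Frank--Wolfe oracle for \eqref{eq:F} at $u_t$, although no gradient is ever evaluated at $u_t$.

If $\lambda\le\mu$, then $F_\lambda$ is convex. Ordinary weight decay always falls in this regime.

\begin{theorem}[A frozen mask is globally optimal]\label{th:convex}
In Theorem~\ref{th:obj}(a), let $\lambda\le\mu$. All minimizers $u^*$ of $F_\lambda$ have the same image $w^*=W_\lambda(u^*)$. Almost surely $w_t\to w^*$, and the following hold.
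\begin{enumerate}
\item[(a)] If $\Pi(w^*)$ is a single point, that point is the unique minimizer of $f$ over $\cC$, and $x_t$ converges to it.
\item[(b)] If the mask is eventually constant, $x_t$ converges to a minimizer of $f$ over $\cC$. If $\min F_\lambda<\min_\cC f$, the mask changes infinitely often.
\item[(c)] If $\lambda<\mu$, then $u_t\to u^*$ and $v_t\to V(u^*)$. For each $i$ with $w_i^*\ne0$, the frequency with which weight $i$ is kept, averaged as in $u_t$, tends to $u_i^*/w_i^*$.
\end{enumerate}
\end{theorem}

Part (a) applies whenever the dense optimum $x^*=A^{-1}b$ lies in $\cC$, since then $w^*=x^*$. No bound on $\kappa$ is needed. It also applies for all large weight decays $\nu=\lambda$ if $b$ has a unique best mask, since $\lambda w^*\to b$ as $\lambda\to\infty$. In case (a) the residual $w_t-x_t$ tends to $-\nabla f(u^*)/\lambda$. This is usually nonzero, so a bound in terms of the pruning error cannot detect that the method has succeeded.

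The next theorem treats plain DPF and allows $A$ to be singular.

\begin{theorem}[No decay]\label{th:zero}
Let $\lambda_t=0$, $\eta_t=\eta_0(t+1)^{-3/4}$ and $w_0\in\operatorname{range}(A)$. Take averages over $t<T$ with weights proportional to $\eta_t$. Almost surely the average $\bar x_T$ of the $x_t$ is bounded, and each of its limit points has minimum norm $\|\cdot\|_\cM$ among all minimizers of $f$ on $\mathbb R^d$. If $A$ is invertible, then $\bar x_T\to x^*$ and the average of $\|x_t-x^*\|^2$ tends to $V(x^*)$.
\end{theorem}

Thus DPF solves the dense problem on average, even with one weight per broadcast. The individual broadcasts can be very poor. For $A=I$, $x^*=\one$ and top-$k$ pruning, $V(x^*)=d(d/k-1)$. At $90\%$ sparsity their mean excess loss is nine times that of the zero model.

We now turn to the quality of a single sparse model.

\begin{definition}
A model $x$ \textit{retains} the fraction $r(x)=f(x)/f^*$ of the gain of the dense optimum over the zero model. Its \textit{distortion} is the ratio of lost to retained gain,
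\[
\Delta(x)=\frac{1-r(x)}{r(x)},
\]
with $\Delta(x)=\infty$ if $r(x)\le0$. Put $r^*=\max_\cC r$ and $\Delta^*=\min_\cC\Delta<\infty$.
\end{definition}

\begin{theorem}[Incremental regularization]\label{th:main}
Let Assumption~\ref{as} hold. Split $T$ rounds into $Q$ blocks of equal length. Use $\lambda_t=jL/Q$ in block $j=1,\ldots,Q$, and $\eta_t=T^{-3/4}$. For every $\varepsilon>0$ there is $Q_0$ such that, for all $Q\ge Q_0$ and all $w_0$, the last broadcast model satisfies
\[
\lim_{T\to\infty}\mathbb P\big(\Delta(x_{T-1})\le\kappa\Delta^*+\varepsilon\big)=1 .
\]
\end{theorem}

The schedule is a linear staircase, as in FedDIP, and its values do not use $\mu$. The threshold $Q_0$ depends on the instance, and our proof gives no explicit bound on it. Up to an arbitrarily small error, the theorem says that
\begin{equation}\label{eq:r}
r(x_{T-1})\ \ge\ \frac{r^*}{r^*+\kappa(1-r^*)} .
\end{equation}
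This implies $r\ge r^*/\kappa$, the type of bound known for greedy selection. It also implies $1-r\le\kappa(1-r^*)$, the elementary bound for pruning the dense optimum once. It can be much stronger than both. For $r^*=1-1/\kappa$ they give about $1/\kappa$ and $0$, whereas \eqref{eq:r} gives about $1/2$ for large $\kappa$. The greedy bounds also have versions with restricted eigenvalues \cite{daskempe,elenberg}, which \eqref{eq:r} does not dominate.

The proof shows that distortion divided by $\lambda$ cannot increase along a branch of stationary points of $F_\lambda$. Branches may end, and every increment of $\lambda$ disturbs the Frank--Wolfe structure. However, outside finitely many values of $\lambda$ the stationary values are separated, so a small increment cannot lift the method to a higher branch.

\section{Comparative Assessment}
\label{sec:compare}
We compare schedules on explicit instances instead of by experiment. These instances use one client, full batches and $E=R=1$.

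\subsection{Constant Versus Incremental Regularization}
Tuning a constant decay to the instance is no substitute for increasing it.

\begin{theorem}[Separation]\label{th:sep}
For every integer $m\ge8$ there is an instance, with two groups of weights and one weight kept per group, on which the following hold for $w_0=0$, $\eta_t=T^{-3/4}$ and all large $T$.
\begin{enumerate}
\item[(a)] Every constant $\lambda\ge0$ gives $r(x_{T-1})\le6/m$. So does the full reset $\lambda=1/\eta$.
\item[(b)] The schedule of Theorem~\ref{th:main} with large $Q$ gives $r(x_{T-1})\ge1-17/m$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The factor $\kappa$ is optimal]\label{th:tight}
For all $L\ge\mu>0$ and $k\ge2$ there is a top-$k$ instance satisfying Assumption~\ref{as}, with $\Delta^*>0$ and the following property. If $w_0=x^*$, then for all sequences $\lambda_t\ge0$ and $\eta_t\le1/\max(L,\lambda_t)$,
\[
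\Delta(x_t)\ge\Big(\frac{k-1}{k+1}\Big)^2\kappa\,\Delta^*\quad\text{for all }t .
\]
\end{theorem}

\subsection{Beyond Least Squares}
Some restriction on the loss is necessary for the exact theory. For smooth nonconvex losses the implicit objective remains valid up to an error governed by the variance of the broadcast models.

\begin{proposition}\label{pr}
(a) There is a smooth, $\frac14$-strongly convex $f$ on $\mathbb R^2$, minimized at $0$, on which top-$1$ pruning gives $\|x_t\|\to\infty$. This holds for every $\lambda\in[0,\frac14]$, every nonzero $w_0\ge0$, and all steps $\eta_t\le\frac12$ with $\sum_t\eta_t=\infty$.

(b) In Algorithm~\ref{alg}, allow any per-sample losses with Lipschitz gradients such that $\nabla^2f$ is $M$-Lipschitz. Let $\lambda_t=\lambda>0$ and $\eta_t=T^{-2/3}$, and suppose that the $w_t$ stay in a fixed bounded set. Then, for large $T$ and a constant $C$ independent of $T$,
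\[
\frac1T\sum_{t<T}\E G_t\le CT^{-1/3}+\frac{CM}T\sum_{t<T}\E v_t .
\]
\end{proposition}

\section{Conclusions}
\label{sec:concl}
For least squares, dynamic pruning with feedback optimizes the loss plus the pruning variance, weighted by the decay of the pruned weights. This explains when masks oscillate and shows that a mask that freezes under weight decay is optimal. It also shows that incremental regularization attains the best approximation factor available to any schedule. Two questions remain open: whether polynomially many increments always suffice, and which losses other than squared error admit the same theory.

\appendix
We write $\E_t$ for expectation given the history before the clients of round $t$ are drawn. Constants $C$ may change from line to line. They depend on the data, on $\cM,K,E,R$, and on an upper bound for $\lambda_t$, but never on $t$ or $T$. Steps are constant or proportional to $(t+1)^{-3/4}$. They are \textit{small} if they lie below a threshold with the same dependence as the constants.

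We use the Robbins--Siegmund theorem \cite{rs} in the following form. Suppose that nonnegative adapted processes satisfy $\E_tY_{t+1}\le(1+\epsilon_t)Y_t-Z_t$, with summable constants $\epsilon_t\ge0$. Then almost surely $Y_t$ converges and $\sum_tZ_t<\infty$.

\subsection{Basic Estimates}
\begin{lemma}\label{lem:round}
Put $\omega_t=1+\|w_t\|$. For small steps, $g_t=\nabla f(x_t)+\xi_t+\beta_t$, where $\E_t\xi_t=0$ and
\[
\|\xi_t\|\le C\omega_t,\quad\|\beta_t\|\le C\eta_t\omega_t,\quad\Gamma(x_t,w_t)\le C\eta_t\omega_t^2 .
\]
\end{lemma}
\begin{proof}
There are finitely many minibatch gradient maps, and each is Lipschitz. A local step thus moves $y$ by at most $C\eta_t(1+\|y\|)/E$. Hence all local iterates satisfy $\|y_S-x_t\|\le\|y-x_t\|\le C\eta_t\omega_t$. Define $\nabla f(x_t)+\xi_t$ as the mean of the same $KE$ minibatch gradients, all evaluated at $x_t$. This gives the claims on $\xi_t$ and $\beta_t$.

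By \eqref{eq:update}, $\|w_{i+1}-w_i\|\le C\eta_i\omega_i$, so $\omega_i\le2\omega_{i+1}$ for small steps. The current mask was chosen in a round $\tau>t-R$, and $\eta_\tau\le R\eta_t$. Hence $\|w_t-w_\tau\|\le C\eta_t\omega_t$. For every $S'\in\cM$, the choice of the mask gives $\|(w_t)_{S'}\|\le\|x_t\|+2\|w_t-w_\tau\|$. Therefore
\[
\Gamma(x_t,w_t)=\Phi(w_t)-\tfrac12\|x_t\|^2\le2\|w_t\|\,\|w_t-w_\tau\|. \qedhere
\]
\end{proof}

The next two lemmas concern a stretch of rounds with constant $\lambda>0$. We count rounds from its start and condition on the state there, so $u_0$ and $v_0$ need not vanish. Write $W=W_\lambda$ and
\begin{gather*}
\cE_t=f(u_t)+\tfrac\lambda2v_t,\qquad H_t=1+\cE_t-f^*\ge1,\\
e_t=w_t-W(u_t),\qquad p_t=\textstyle\prod_{i<t}(1-\alpha_i),
\end{gather*}
and $z_t=e_t-p_te_0$. Note that $z_0=0$ and $\sum_{i\ge t}\alpha_ip_i\le p_t$.

\begin{lemma}\label{lem:id}
Let $d_t=x_t-u_t$ and $J_t=\Gamma(x_t,W(u_t))-G_t$. Then
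\begin{align}
z_{t+1}&=(1-\alpha_t)z_t-\eta_t(\xi_t+\beta_t),\label{eq:z}\\
\cE_{t+1}&=\cE_t+\alpha_t\lambda J_t+\tfrac{\alpha_t^2}2d_t^\top(A-\lambda I)d_t,\label{eq:energy}\\
f(x_t)&=\cE_t+\lambda J_t+\tfrac12d_t^\top(A-\lambda I)d_t.\label{eq:last}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:update},
\[
w_{t+1}=(1-\alpha_t)w_t+\alpha_tW(x_t)-\eta_t(\xi_t+\beta_t).
\]
Since $W$ is affine, $W(u_{t+1})=(1-\alpha_t)W(u_t)+\alpha_tW(x_t)$. Subtracting gives \eqref{eq:z}.

Next, $\Omega(x_t)=\frac12\|x_t\|^2$ and $\Omega(u_t)-\frac12V(u_t)=\frac12\|u_t\|^2$. Hence
\begin{align*}
J_t&=\tfrac12\|x_t\|^2-\tfrac12\|u_t\|^2-\tfrac12v_t-\ip{W(u_t)}{d_t}\\
&=\ip{\nabla f(u_t)}{d_t}/\lambda+\tfrac12\|d_t\|^2-\tfrac12v_t .
\end{align*}
Now expand $f(u_t+\alpha d_t)+\frac\lambda2(1-\alpha)(v_t+\alpha\|d_t\|^2)$ in powers of $\alpha$. Setting $\alpha=\alpha_t$ gives \eqref{eq:energy}, and setting $\alpha=1$ gives \eqref{eq:last}.
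\end{proof}

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{as} hold. Allow constants to depend also on a positive lower bound for $\lambda$ and an upper bound for $\|e_0\|$. Suppose that the steps are small and $\sqrt{\alpha_t/\alpha_{t+1}}\le1+\alpha_t/2$. With $\epsilon_t=C(\alpha_tp_t\|e_0\|+\alpha_t^{3/2})$ and a constant $C_1$,
\begin{gather}
H_{t+1}\le(1+\epsilon_t)H_t-\alpha_t\lambda G_t+C_1\sqrt{\alpha_t}\|z_t\|^2,\label{eq:H}\\
\E_t\|z_{t+1}\|^2\le(1-\alpha_t)\|z_t\|^2+C\alpha_t^2H_t.\label{eq:zz}
\end{gather}
Moreover, $Y_t=H_t+2C_1\|z_t\|^2/\sqrt{\alpha_t}$ satisfies
\begin{gather}
\E_tY_{t+1}\le(1+\epsilon_t)Y_t-\alpha_t\lambda G_t,\label{eq:Y}\\
\E Y_t+\lambda\sum_{i<t}\alpha_i\E G_i\le H_0\exp\Big(\sum_{i<t}\epsilon_i\Big).\label{eq:sum}
\end{gather}
\end{lemma}
\begin{proof}
Strong convexity gives $\|u_t\|^2+\|W(u_t)\|^2\le CH_t$. Hence $\omega_t^2+\|d_t\|^2\le C(H_t+\|e_t\|^2)$. Replacing $w_t$ by $W(u_t)$ changes $\Gamma(x_t,\cdot)$ by at most $2\|e_t\|(\|w_t\|+\|W(u_t)\|)$. Lemma~\ref{lem:round} therefore yields
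\begin{equation}\label{eq:oracle}
\Gamma(x_t,W(u_t))\le C\big(\alpha_tH_t+\|e_t\|\sqrt{H_t}+\|e_t\|^2\big).
\end{equation}
Insert this in \eqref{eq:energy}. Then use $\|e_t\|\le p_t\|e_0\|+\|z_t\|$, $H_t\ge1$, and
\[
2\alpha_t\|z_t\|\sqrt{H_t}\le\sqrt{\alpha_t}\|z_t\|^2+\alpha_t^{3/2}H_t .
\]
This proves \eqref{eq:H}. By \eqref{eq:z} and Lemma~\ref{lem:round},
\[
\E_t\|z_{t+1}\|^2\le(1-\alpha_t)^2\|z_t\|^2+C\alpha_t^2(H_t+\|z_t\|^2),
\]
which gives \eqref{eq:zz} for small steps. The condition on the steps implies $(1-\alpha_t)/\sqrt{\alpha_{t+1}}\le(1-\alpha_t/2)/\sqrt{\alpha_t}$. Adding $2C_1/\sqrt{\alpha_{t+1}}$ times \eqref{eq:zz} to \eqref{eq:H} now gives \eqref{eq:Y}, after enlarging $C$ in $\epsilon_t$. Induction gives \eqref{eq:sum}.
\end{proof}

\subsection{Constant Regularization}
\begin{proof}[Proof of Theorem~\ref{th:obj}]
(a) Since $\alpha_t/\alpha_{t+1}=1+O(1/t)$, Lemma~\ref{lem:stab} applies from some deterministic round on. To fix its constants first, run the recursion \eqref{eq:z} from round $0$, so that $e_0=w_0-b/\lambda$. The inequality \eqref{eq:Y} then holds for all large $t$, and the earlier states are bounded deterministically.

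The $\epsilon_t$ are summable, so almost surely $Y_t$ is bounded and $\sum_t\alpha_tG_t<\infty$. Hence $u_t$ and $v_t$ are bounded and $z_t\to0$. Also $p_t\to0$, so $e_t\to0$ and $w_t$ is bounded.

The gap is a locally Lipschitz function of $(u_t,v_t)$. Along each bounded trajectory, therefore, $|G_{t+1}-G_t|=O(\alpha_t)$. Then $|G_{t+1}^2-G_t^2|=O(\alpha_tG_t+\alpha_t^2)$ is summable, and $G_t$ converges. Its limit is $0$ because $\sum_t\alpha_t=\infty$.

(b) Here $\sum_{t<T}\epsilon_t=O(1)$ and $\alpha_t=\lambda T^{-2/3}$. Apply \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
By \eqref{eq:F}, $F_\lambda$ is convex, so its stationary points are its minimizers. If $u,u'$ are minimizers, comparison with their midpoint gives $(u-u')^\top(A-\lambda I)(u-u')=0$. Thus $(A-\lambda I)(u-u')=0$ and $W(u)=W(u')$. Theorem~\ref{th:obj} now gives $w_t\to w^*$.

(a) Every minimizer of $F_\lambda$ lies in $\operatorname{conv}\Pi(w^*)$. So the point of $\Pi(w^*)$ is the unique minimizer of $F_\lambda$, and hence of $f$ over $\cC$. By Lemma~\ref{lem:round} and \eqref{eq:near}, all limit points of $(x_t)$ lie in $\Pi(w^*)$.

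(b) If the mask is eventually $S$, then $x_t\to w^*_S$, and hence $u_t\to w^*_S$. This point of $\cC$ minimizes $F_\lambda$. It therefore minimizes $f$ over $\cC$, and $\min F_\lambda=\min_\cC f$.

(c) Now $F_\lambda$ is strongly convex, so $u_t\to u^*$ and $v_t\to V(u^*)$. Coordinate $i$ of $u_t$ is the running average of $w_{t,i}$ times the indicator that $i$ is kept. Since $w_{t,i}\to w_i^*$, the claim on frequencies follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zero}]
All minibatch gradients lie in $\operatorname{range}(A)$, and so does every $w_t$. Let $u^*$ minimize $\Omega$ subject to $Au=b$. By optimality there is $w^*\in\partial\Omega(u^*)\cap\operatorname{range}(A)$. With $A^\dagger$ the pseudoinverse, put
\[
P_t=1+\tfrac12(w_t-w^*)^\top A^\dagger(w_t-w^*).
\]
Then $\omega_t^2\le CP_t$. Since $\Gamma(u^*,w^*)=0$,
\begin{multline*}
\ip{w_t-w^*}{x_t-u^*}\\=\Gamma(x_t,w^*)+\Gamma(u^*,w_t)-\Gamma(x_t,w_t).
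\end{multline*}
Using $\nabla f(x_t)=A(x_t-u^*)$ and Lemma~\ref{lem:round}, we obtain for large $t$
\[
\E_tP_{t+1}\le(1+C\eta_t^2)P_t-\eta_t\Gamma(x_t,w^*).
\]
So almost surely $w_t$ is bounded and $\sum_t\eta_t\Gamma(x_t,w^*)<\infty$.

The series $\sum_t\eta_t\beta_t$ converges absolutely. The martingale $\sum_t\eta_t\xi_t$ converges because its conditional variances are summable. Summing \eqref{eq:update} and dividing by $\sum_{t<T}\eta_t$ gives $A\bar x_T\to b$. As $w^*\in\operatorname{range}(A)$,
\[
\ip{\bar x_T}{w^*}\to\ip{u^*}{w^*}=\Omega(u^*)+\Phi(w^*).
\]
The average of $\Gamma(x_t,w^*)$ tends to $0$, so the average of $\Omega(x_t)=\frac12\|x_t\|^2$ tends to $\Omega(u^*)$. By convexity, $\limsup\Omega(\bar x_T)\le\Omega(u^*)$, which proves the first claim. If $A$ is invertible, then $\bar x_T\to x^*=u^*$. The average of $\|x_t-x^*\|^2$ then tends to $2\Omega(x^*)-\|x^*\|^2=V(x^*)$.
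\end{proof}

\subsection{Incremental Regularization}
Let $\cZ$ be the set of pairs $(\lambda,u)$ with $\lambda\in[\mu/2,L]$ and $u$ stationary for $F_\lambda$. For such a pair we call $F_\lambda(u)$ a \textit{critical value} at $\lambda$. For $f^*\le c<0$ put
\[
\zeta(\lambda,c)=\frac{c-f^*}{-\lambda c}.
\]
This is the distortion of a model with loss $c$, divided by $\lambda$. It is increasing in $c$.

\begin{lemma}\label{lem:branch}
All critical values lie in $[f^*,\bar c\,]$ for some $\bar c<0$. There is a finite set $\Lambda\subset[\mu/2,L]$, containing both endpoints, with the following property. On each interval of $[\mu/2,L]\setminus\Lambda$, the critical values are finitely many continuous functions $\gamma_1<\gamma_2<\cdots$ of $\lambda$, and each $\zeta(\lambda,\gamma_i(\lambda))$ is nonincreasing.
\end{lemma}
\begin{proof}
Let $(\lambda,u)\in\cZ$. Since $\Omega$ is homogeneous of degree two, $\ip{W_\lambda(u)}u=2\Omega(u)$. Rearranging gives
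\[
\lambda V(u)=b^\top u-u^\top Au,\qquad F_\lambda(u)=-\tfrac12b^\top u .
\]
We have $u\ne0$, because $\Gamma(0,b/\lambda)>0$. Hence $b^\top u\ge u^\top Au>0$. The set $\cZ$ is therefore bounded, and it is closed by continuity of $\Gamma$. Compactness gives $\bar c$.

Put $r=F_\lambda(u)/f^*$, so that $b^\top u=2|f^*|r$. Since $b^\top A^{-1}b=2|f^*|$, Cauchy--Schwarz gives $u^\top Au\ge2|f^*|r^2$. Thus
\begin{equation}\label{eq:logistic}
\lambda V(u)\le2|f^*|\,r(1-r).
\end{equation}

By \eqref{eq:F} and stationarity, $F_\lambda(u')\ge F_\lambda(u)-\frac L2\|u'-u\|^2$ for all $u'$. If also $(\lambda',u')\in\cZ$, applying this at both points gives
\begin{multline*}
\tfrac{\lambda'-\lambda}2V(u')-\tfrac L2\|u'-u\|^2\le F_{\lambda'}(u')-F_\lambda(u)\\
\le\tfrac{\lambda'-\lambda}2V(u)+\tfrac L2\|u'-u\|^2 .
\end{multline*}
Consequently, along every $C^1$ curve $(\lambda(s),u(s))$ in $\cZ$,
\begin{equation}\label{eq:chain}
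\tfrac{d}{ds}F_{\lambda(s)}(u(s))=\tfrac12\lambda'(s)V(u(s)).
\end{equation}

The functions $\Phi$ and $\Omega$ and the set $\cZ$ are semi-algebraic, by the Tarski--Seidenberg theorem. We use three standard facts \cite[Chs.~3, 6, 7]{vdd}.
\begin{enumerate}
\item[(i)] A semi-algebraic set is a finite union of connected $C^1$ manifolds.
\item[(ii)] Suppose that a planar semi-algebraic set has finite vertical fibers. After finitely many abscissae are removed, it consists over each remaining interval of finitely many disjoint continuous graphs.
\item[(iii)] A semi-algebraic family of nonempty sets indexed by an interval has a selection that is $C^1$ outside finitely many points.
\end{enumerate}
By (i) and \eqref{eq:chain}, there are finitely many critical values at each $\lambda$. By (ii) we obtain $\Lambda$ and the functions $\gamma_i$. By (iii), after enlarging $\Lambda$, each $\gamma_i(\lambda)$ equals $F_\lambda(u(\lambda))$ for a $C^1$ curve of stationary points. For $r=\gamma_i/f^*$, \eqref{eq:chain} and \eqref{eq:logistic} give $r'\ge-r(1-r)/\lambda$. Hence
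\[
\frac d{d\lambda}\,\frac{1-r}{\lambda r}=-\frac{r'}{\lambda r^2}-\frac{1-r}{\lambda^2r}\le0 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
For all $C_0,\varepsilon>0$ there is $h_0>0$ with the following property. Let $\lambda_j\in[\mu/2,L]$ increase in steps of size $h\le h_0$. Let $c_j$ be critical values at $\lambda_j$ with $c_{j+1}\le c_j+C_0h$. Then $\zeta(\lambda_j,c_j)\le\zeta(\lambda_i,c_i)+\varepsilon$ for all $i\le j$.
\end{lemma}
\begin{proof}
On $[\mu/2,L]\times[f^*,\bar c\,]$ the function $\zeta$ is Lipschitz and increasing in $c$. So each step raises it by at most $C'h$, with $C'$ independent of $h$. Let $\tau=\varepsilon/(5C'|\Lambda|)$ and $h_0\le\tau$. The steps that start within $2\tau$ of $\Lambda$ have total length at most $5\tau|\Lambda|$. Together they raise $\zeta$ by at most $\varepsilon$.

Every other step lies in one component of the compact set $\{\lambda\in[\mu/2,L]:\operatorname{dist}(\lambda,\Lambda)\ge\tau\}$. On this set the $\gamma_i$ are uniformly continuous and separated by some $\sigma>0$. Let $c_j=\gamma_i(\lambda_j)$. For small $h_0$,
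\[
c_{j+1}\le\gamma_i(\lambda_j)+C_0h<\gamma_i(\lambda_{j+1})+\sigma .
\]
Since $c_{j+1}$ is a critical value, this forces $c_{j+1}\le\gamma_i(\lambda_{j+1})$. By Lemma~\ref{lem:branch}, the step does not raise $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $Q\ge2\kappa$. Put $h=L/Q$ and $T'=T/Q$, and write $\lambda_j=jh$ for the decay in block $j$. Let $o_P(1)$ denote terms that tend to zero in probability as $T\to\infty$. \textit{With high probability} means with probability tending to one.

\textit{Step 1: one block.} Suppose that block $j$ starts with $H_0$ and $\|e_0\|$ below a bound independent of $T$. In this block $\alpha=\lambda_jT^{-3/4}$, so $\alpha T'\to\infty$ and $\alpha^{3/2}T'\to0$. By \eqref{eq:sum}, $\E H_t$ and $\sum_t\alpha\E G_t$ are $O(1)$. By \eqref{eq:zz}, $\E\|z_t\|^2=O(\alpha)$, so $\sum_t\sqrt\alpha\|z_t\|^2=o_P(1)$. Unrolling \eqref{eq:H} gives, simultaneously for all $0\le t\le t'\le T'$,
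\begin{equation}\label{eq:block}
H_{t'}\le\exp\big(Cp_t\|e_0\|+o(1)\big)\big(H_t+o_P(1)\big).
\end{equation}
In particular, $(u_t,v_t)$ stays in a fixed bounded set with high probability. For $t\ge T'/2$ we have $p_t=o(1)$. Hence $e_{T'-1}$ and $e_{T'}$ are $o_P(1)$.

Let $t_j$ minimize $G_t$ over $T'/2\le t<T'$. Then $G_{t_j}=o_P(1)$. The gap is continuous in $(u,v)$, and on $\{v\ge V(u)\}$ it vanishes only if $u$ is stationary and $v=V(u)$. By compactness, $\cE_{t_j}=c_j+o_P(1)$, where $c_j$ is the value of $F_{\lambda_j}$ at some stationary point. Applying \eqref{eq:block} with $t=t_j$ gives
\begin{equation}\label{eq:end}
\max(\cE_{T'-1},\cE_{T'})\le c_j+o_P(1).
\end{equation}

\textit{Step 2: raising the decay.} At the end of the block, passing from $\lambda_j$ to $\lambda_{j+1}$ adds $hv/2$ to $\cE$. It adds $(\lambda_{j+1}^{-1}-\lambda_j^{-1})\nabla f(u)$ to $e$. By induction on $j$, the hypothesis of Step 1 holds with high probability in every block.

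Let $j_0=\lfloor Q/\kappa\rfloor$, so that $\mu/2\le\mu-h<\lambda_{j_0}\le\mu$. For $j\ge j_0$ we have $c_j<0$. By \eqref{eq:end}, with high probability block $j$ ends with $(u,v)$ bounded by a constant independent of $Q$ and $w_0$. Block $j+1$ thus starts with
\[
H_0\le1+c_j-f^*+Ch,\qquad\|e_0\|\le Ch .
\]
The constant in \eqref{eq:block} is then also independent of $Q$ and $w_0$. Apply \eqref{eq:block} with $t=0$ and $t'=t_{j+1}$. With high probability,
\[
c_{j+1}\le c_j+C_0h\qquad(j_0\le j<Q),
\]
where $C_0$ is independent of $Q$ and $w_0$.

\textit{Step 3: the two ends.} The function $F_{\lambda_{j_0}}$ is convex, so $c_{j_0}=\min F_{\lambda_{j_0}}\le\min_\cC f$. Thus $\zeta(\lambda_{j_0},c_{j_0})\le\Delta^*/\lambda_{j_0}$. Apply Lemma~\ref{lem:chain} with accuracy $\varepsilon/(4L)$. For all large $Q$, with high probability,
\[
L\,\zeta(L,c_Q)\le\frac{L\Delta^*}{\mu-h}+\frac\varepsilon4\le\kappa\Delta^*+\frac\varepsilon2 .
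\]
In the last block $A-\lambda I\preceq0$. So \eqref{eq:last}, \eqref{eq:oracle} and \eqref{eq:end} give $f(x_{T-1})\le c_Q+o_P(1)$. Since $c_Q\le\bar c<0$, it follows that $\Delta(x_{T-1})\le L\zeta(L,c_Q)+\varepsilon/2$ with high probability.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}
Every pair $(A,b)$ with $A\succ0$ arises from a finite least-squares data set, so it suffices to specify $A$ and $b$.

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Let $f=f^{(1)}+f^{(2)}$ on $\mathbb R^2\times\mathbb R^m$, with
\[
A^{(1)}=\begin{pmatrix}1&2\\2&m\end{pmatrix},\qquad b^{(1)}=\begin{pmatrix}1\\2\end{pmatrix},
\]
$A^{(2)}=m^2I$ and $b^{(2)}=4\cdot\one$. Take $L=m^2$. The two groups evolve independently. The first has minimum $-1/2$, attained at the sparse point $(1,0)$. The second has minimum $-8/m$, and $1$-sparse minimum $-8/m^2$.

(b) Apply Theorem~\ref{th:main} to each group. For large $Q$ and $T$, the last model has $f^{(1)}\le-(1-1/m)/2$ and $f^{(2)}<0$. Hence $r\ge(m-1)/(m+16)\ge1-17/m$.

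(a) First let $m/2\le\lambda\le1/\eta$, with $\eta m\le1$. Write $(y_1,y_2)$ for the dense weights of the first group. If $y=0$, or if the second weight is kept, then
\begin{align*}
y_1^+&=(1-\eta\lambda)y_1+\eta(1-2y_2),\\
y_2^+&=(1-\eta m)y_2+2\eta,\\
y_2^+-y_1^+&=(1-\eta\lambda)(y_2-y_1)+\eta\big(1+(\lambda+2-m)y_2\big).
\end{align*}
For $0\le y_2\le2/m$ the last bracket is at least $4/m$. By induction, $0\le y_1<y_2\le2/m$ in every round $t\ge1$. So the first weight is never broadcast, and $f^{(1)}\ge-2/m$. Thus $f(x_t)\ge-2/m-8/m^2\ge-3/m$ and $r(x_t)\le6/m$.

Now let $0\le\lambda<m/2$, and consider the second group alone. For large $T$ its dense weights $w$ stay nonnegative. With $\theta=4m/(\lambda m+m^2-\lambda)\ge2/m$, the update is
\[
w^+=w-\eta\big[\lambda(w-\theta\one)+(m^2-\lambda)(x-\theta\one/m)\big].
\]
Let $\hat w$ and $\bar w$ be the largest and the mean entry of $w$. Then
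\[
q(w):=\ip{w-\theta\one}{x-\theta\one/m}=(\hat w-\theta)^2+\theta(\hat w-\bar w).
\]
This function is continuous, nonnegative, and zero only at $\theta\one$. The quantity $P_t=\|w_t-\theta\one\|^2$ satisfies
\[
P_{t+1}\le P_t-\eta m^2q(w_t)+C\eta^2(1+P_t).
\]
Since $\eta^2T\to0$, $P_t$ is bounded and its total increase is $o(1)$. Since $\eta T\to\infty$, $\min_{t<T}q(w_t)\to0$. Hence $P_{T-1}\to0$. The value of $f^{(2)}$ at the last model therefore tends to $m^2\theta^2/2-4\theta\ge2-8/m\ge1$. So $f(x_{T-1})>0$ and $r(x_{T-1})<0$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tight}]
Take $d=k+1$, $A=\operatorname{diag}(L,\ldots,L,\mu)$ and $x^*=(1,\ldots,1,a)$, with $a=(k+1)/(k-1)$. Let $\Sigma$ be the sum of the first $k$ dense weights. We claim that these weights stay nonnegative, that $\Sigma\le k^2/(k-1)$, and that the last weight stays equal to $a$.

This holds initially. If it holds in some round, the smallest of the first $k$ weights has value $y\le\Sigma/k<a$ and is the one pruned. The last weight is kept and has zero gradient. The bound on $\eta_t$ preserves nonnegativity, and
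\begin{align*}
\Sigma^+&=\Sigma-\eta_tL(\Sigma-y-k)-\eta_t\lambda_ty\\
&\le\big(1-\eta_tL\tfrac{k-1}k\big)\Sigma+\eta_tLk\le\tfrac{k^2}{k-1}.
\end{align*}
This proves the claim. It follows that $f(x_t)-f^*\ge L/2$, whereas $0<\min_\cC f-f^*\le\mu a^2/2$. Since $r(x_t)\le r^*$, we get $\Delta(x_t)\ge(\kappa/a^2)\Delta^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr}]
(a) Take
\[
f(x)=\tfrac18\|x\|^2+\tfrac12(x_1-2x_2)_+^2+\tfrac12(x_2-2x_1)_+^2 .
\]
If the dense weights have values $y\ge y'\ge0$, they become $(1-\frac54\eta_t)y\ge0$ and $(1-\eta_t\lambda)y'+2\eta_ty\ge0$. Their sum grows by $\eta_t(\frac34y-\lambda y')\ge\frac{\eta_t}4(y+y')$. It therefore tends to infinity, and so does the kept weight.

(b) Lemma~\ref{lem:round} used only the Lipschitz property, so it remains valid. The descent lemma gives $\cE_{t+1}\le\cE_t+\alpha\lambda J_t+C\alpha^2$ in place of \eqref{eq:energy}. Define $z_t$ by \eqref{eq:z} and $z_0=0$. Boundedness gives $\E\|z_t\|^2\le C\alpha$. Unrolling \eqref{eq:update} yields
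\[
e_t=p_te_0+z_t+\E_{X\sim\pi_t}W(X)-W(u_t).
\]
By Taylor expansion at the mean $u_t$, the last difference has norm at most $Mv_t/(2\lambda)$. Also $\Gamma(x_t,W(u_t))\le C(\alpha+\|e_t\|)$. Summing the energy inequality gives
\[
\frac1T\sum_{t<T}\E G_t\le\frac C{\alpha T}+C\sqrt\alpha+\frac{CM}T\sum_{t<T}\E v_t .
\]
Substituting $\alpha=\lambda T^{-2/3}$ completes the proof.
\end{proof}

\end{document}
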